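# Hardness of Decision Tree Synthesis for MDPs by Counting Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies for Markov decision processes (MDPs) are easier to inspect when they are written as small decision trees. Andriushchenko, Češka, Junges and Macák showed that finding the best tree of a prescribed shape is NP-hard. This paper gives a shorter proof. We reduce from Vertex Cover and use the vertices as actions. The leaves of a good tree then list a cover, and a binary search tree on a cover is a good tree. The same reduction handles a bound on the depth, complete trees, and MDPs with a single state variable.

## 1 Introduction

In a Markov decision process (MDP), an agent repeatedly chooses actions with random outcomes, for instance in order to reach a goal. An optimal policy can be computed efficiently as a table, but large tables are hard to read. Several tools therefore look for good policies in the form of small decision trees (DTs) [1,7,13]. Andriushchenko et al. [1, Thm. 3] proved that this task is NP-hard when the shape of the tree is prescribed. *This paper proves their theorem using the fact that a tree with $\ell$ leaves names at most $\ell$ actions.*

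```
(1,1) --1--+--> (2,2) --2--+--> (3,3) --3--+--> goal
  :        |      :        |      :        |
  v        |      v        |      v        |
(2,1) --2--+    (3,2) --3--+    (4,3) --4--+
  :               :               :
  v               v               v
 sink            sink            sink
```

**Fig. 1.** The MDP for the graph with edges $\{1,2\},\{2,3\},\{3,4\}$. In state $(x,y)$, action $x$ advances to the next column, and the other vertices lead down.

*Illustrative example.* Each column of Fig. 1 represents an edge. The agent has two attempts to pass it, one for each endpoint. The tree "if $x\le 2$ then play 2, else play 4" passes all three columns. Its leaf labels, 2 and 4, cover the edges of the graph.

*State-of-the-art: The synthesis problem.* The only proof of the theorem that we know of is that of [1, App. A.4]. Following Hyafil and Rivest [5], it reduces from Exact Cover by 3-Sets over a universe $U$ and forces the states of a chain into separate leaves. It uses three padding states, two kinds of state variables, and the depth bound $|U|/3+2$. To recover a cover, it quotes a lower bound on the number of set predicates, follows the path on which all tests fail, and examines what the last two levels can separate.

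*Our approach: Reading the cover off the leaves.* We keep the chain with a sink from [1], but place the cover in the leaf labels. Recovering the cover then needs no analysis of inner nodes, paths or depth, and all the ingredients just listed disappear.

*Contributions.* We prove the hardness theorem (Theorem 1) from the NP-hardness of Vertex Cover alone. The complete argument is App. A.1. We also recover the bounded-depth form in which the proof in [1] is phrased, and obtain some restricted cases. We treat hardness as the main theorem of [1], since its other theorems verify two SMT encodings and a search algorithm. App. B covers the correctness of that algorithm by the standard argument, for which we claim no novelty.

## 2 Background and Problem Statement

We use the model of [1]. An *MDP* consists of a finite set of states, an initial state, and a finite set of actions. Each action available in a state determines a distribution over successor states. A *policy* $\sigma$ picks an available action in each state. Given a set of goal states, the *value* $V(\sigma)$ is the probability of reaching that set from the initial state.

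### 2.1 Representing Policies as Decision Trees

*Symbolic MDPs.* States are distinct valuations of finitely many integer variables. A *predicate* has the form $v\le b$, where $v$ is a variable and $b$ an integer.

*The random action.* Every state has an additional action $\alpha_{\mathrm{rand}}$, which plays one of the other available actions uniformly at random.

**Definition 1 (Decision tree).** A *DT* $\mathcal T$ is a binary tree with a predicate at each inner node and an action at each leaf. A state descends from the root, going left when it satisfies the predicate and right otherwise. The *induced policy* plays the label of the leaf reached, or $\alpha_{\mathrm{rand}}$ if that label is unavailable. We write $V(\mathcal T)$ for the value of this policy.

**Definition 2 (Tree template).** A *template* is a binary tree with a set of permitted labels at each node. Its DTs are obtained by choosing one permitted label per node.

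### 2.2 Problem Statement

> **Fixed-tree synthesis, decision variant:** Given an MDP with goal states, a template and a rational threshold $\lambda$, does some DT $\mathcal T$ of the template satisfy $V(\mathcal T)>\lambda$?

The MDP and the template are given explicitly. In *bounded-depth synthesis*, a number $k$ replaces the template, and $\mathcal T$ ranges over all DTs of depth at most $k$.

## 3 Fixed-tree Synthesis Problem

### 3.1 Problem Complexity

**Theorem 1 ([1, Thm. 3]).** (Proof in App. A.1.) *Deciding fixed-tree synthesis is NP-hard, already for $\lambda=1/2$.*

The reduction turns a graph with $n$ vertices into a chain as in Fig. 1, and the template is any tree with $\ell$ leaves. If the leaf labels miss an edge, only the random action can pass that edge, so the value is at most $2/n$. If $\ell$ vertices cover all edges, we sort them into the leaves and let the inner nodes perform a binary search. This tree has value 1.

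### 3.2 Restricted Instances

Only the number of leaves matters in this argument. We are therefore free to choose the shape of the tree and the encoding of the states.

**Corollary 1.** (Proof in App. A.2.) *Deciding bounded-depth synthesis is NP-hard, and so is deciding fixed-tree synthesis on complete binary trees. Both statements hold for every fixed $\lambda\in(0,1)$. They hold for MDPs with a single state variable, and also for MDPs with only Boolean variables.*

The complete trees here are written out in the input. At the depth used in [1], a complete tree would have exponential size.

## 4 Related Work

*Learning DTs from examples.* A classical reduction from Set Cover asks a classifier to separate the zero vector from a family of incidence vectors [3,4]; see also [9, Sec. 6] and [12]. Placing these vectors on a chain would give another short route to Theorem 1. That route uses one variable per set, and it needs an indistinguishability argument about the tests on the path of the zero vector. Our proof has no such step. With a fixed number of variables, a smallest DT consistent with given examples can be found in polynomial time [8, Thm. 3.1], in contrast to Corollary 1.

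*Few actions and few observations.* Encoding a covering problem as a chain of labelled alternatives is a known device for minimum-label path problems; see, e.g., [2]. Our MDP adapts this device. Konsta et al. [10, Sec. 4.1] relate the number of observations that a memoryless policy needs to the number of distinct actions it uses, which is the analogue of our leaf count. Their hardness proof starts from memoryless policies in partially observable MDPs [11]. What we add is a chain in which each state offers only one advancing action and displays it in a variable. This lets a tree of any shape play a given cover.

## 5 Conclusion

DT synthesis is already hard because one must choose which actions appear in the leaves. In our instances, the predicates follow from that choice by sorting. Like the reduction in [1], ours uses a number of actions that grows with the input.

## A Proofs

### A.1 Proof of Theorem 1

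An instance of Vertex Cover is a simple graph with vertices $1,\dots,n$ and edges $\{u_1,w_1\},\dots,\{u_m,w_m\}$, together with a number $1\le\ell\le n$. It is NP-hard to decide whether some set of at most $\ell$ vertices meets every edge [6]. By adding isolated vertices, we may assume $n\ge4$.

*Reduction.* The MDP has variables $(x,y)$. Its states are

$$s_i=(u_i,i)\quad\text{and}\quad t_i=(w_i,i)\qquad(1\le i\le m),$$

an absorbing goal $s_{m+1}=(0,m+1)$, and an absorbing sink $(0,0)$. The initial state is $s_1$. The actions are the vertices $1,\dots,n$ and $\alpha_{\mathrm{rand}}$, all available everywhere. For $1\le i\le m$:

- in $s_i$, the vertex $u_i$ leads to $s_{i+1}$, and every other vertex leads to $t_i$;
- in $t_i$, the vertex $w_i$ leads to $s_{i+1}$, and every other vertex leads to the sink.

The template is any binary tree with $\ell$ leaves. Each leaf permits all actions, and each inner node permits the predicates $x\le1,\dots,x\le n$. (Permitting more predicates changes nothing below.) The construction takes polynomial time.

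*From a tree to a cover.* Let $\mathcal T$ be any DT, and suppose that for some $i$ neither $u_i$ nor $w_i$ labels a leaf. To reach the goal, a run must step to $s_{i+1}$ from $s_i$ or $t_i$, each of which it visits at most once. In either state, $\mathcal T$ can take this step only through $\alpha_{\mathrm{rand}}$, which succeeds with probability $1/n$. Hence $V(\mathcal T)\le 2/n\le 1/2$. So if a DT with at most $\ell$ leaves has value above $1/2$, the vertices on its leaves form a cover of size at most $\ell$.

*From a cover to a tree.* Enlarge a cover of size at most $\ell$ to a cover $C$ of size exactly $\ell$. Write $C$ on the leaves in increasing order from left to right. Give each inner node the predicate $x\le c$, where $c$ is the largest label in its left subtree. This is a binary search tree, so every state $(x,y)$ with $x\in C$ plays $x$.

If $u_i\in C$, the run therefore moves from $s_i$ to $s_{i+1}$. If $u_i\notin C$, the vertex played in $s_i$ differs from $u_i$, and the run moves to $t_i$. Since $C$ is a cover, $w_i\in C$, and the run continues to $s_{i+1}$. Thus the tree has value 1. ∎

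### A.2 Proof of Corollary 1

*Depth.* Let $k=\lceil\log_2\ell\rceil$, and add $2^k-\ell<\ell$ disjoint edges on new vertices. Each raises the minimum size of a cover by exactly one, so we may assume $\ell=2^k$. A DT of depth at most $k$ has at most $\ell$ leaves, and the complete tree of depth $k$ has exactly $\ell$. Both directions of App. A.1 now apply to both problems.

*Threshold.* The best value is 1 if a cover exists, and at most $2/n$ otherwise. Add isolated vertices until $2/n\le\lambda$.

*Variables.* The step from a tree to a cover ignores the variables, and the converse needs only the tests $x\le c$. Since $0\le y\le m+1$, the single variable $z=(m+2)x+y$ distinguishes all states, and $x\le c$ is equivalent to $z\le(m+2)c+m+1$. For Boolean variables, replace $z$ by the indicators $z_b$ of $z>b$, for $0\le b<(m+2)(n+1)$. Then $z\le b$ becomes $z_b\le0$. ∎

## B Correctness of Abstraction Refinement

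Algorithm 1 of [1] searches a finite family of DTs of the template. It keeps a stack of nonempty subfamilies, initially the whole family, and a record tree with value $V_{best}$, initially none and $-\infty$. Each iteration pops a family $\mathcal F$. It computes an optimal policy $\sigma$ of the sub-MDP $M(\mathcal F)$, which retains in each state the actions played there by some tree of $\mathcal F$. There are three cases.

1. If $V(\sigma)\le V_{best}$, it drops $\mathcal F$.
2. Otherwise, an SMT query asks for a tree in $\mathcal F$ that satisfies one implication for each leaf and each non-goal state $s$ reachable under $\sigma$: if $s$ follows the path to that leaf, then the leaf's label makes $s$ play $\sigma(s)$. If such a tree exists, it becomes the record, $V_{best}$ becomes $V(\sigma)$, and $\mathcal F$ is dropped.
3. Otherwise, it may replace the record by a better tree of $\mathcal F$. It then partitions $\mathcal F$ into two parts and pushes them. As in [1], both parts are required to be nonempty.

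Unsatisfiable cores and harmonization only guide the choices in case 3.

**Theorem 2 ([1, Thm. 4]).** *The algorithm terminates, and its final record has maximum value in the initial family.*

*Proof.* Each state reaches exactly one leaf. The query in case 2 therefore asks for a tree that agrees with $\sigma$ on the reachable non-goal states, and such a tree has value $V(\sigma)$. So $V_{best}$ is always the value of the record, and it never decreases.

We show by induction on $|\mathcal F|$ that $\mathcal F$ and its parts are processed in finitely many iterations, after which $V_{best}\ge V(\mathcal T)$ for all $\mathcal T\in\mathcal F$. Cases 1 and 2 end with $V_{best}\ge V(\sigma)\ge V(\mathcal T)$, because $\mathcal T$ induces a policy of $M(\mathcal F)$. If $\mathcal F$ contains a single tree, that tree induces $\sigma$, so case 3 does not occur. In case 3, apply the induction hypothesis to the two parts. ∎
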